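# Sharp iteration bounds for a descent method based on the Pontryagin maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wachsmuth's descent method for non-smooth optimal control of the Poisson equation, which switches the control on a set selected by an Armijo line-search. We consider the undiscretized method with greedy choice of the sets, on any bounded domain of dimension $d\ge2$. For bounded integer controls, we prove that it can need order $\delta^{-1}$ ($d=2,3$), $\delta^{-1}|\log\delta|$ ($d=4$), or $\delta^{-d/4}$ ($d\ge5$) iterations to reach accuracy $\delta$. The examples use suitable initial controls and desired states that are bounded in $L^2$. These orders are sharp, and a single problem attains them up to a power of $|\log\delta|$. For $d\ge5$ and an unbounded set of control values, the method can converge to a non-optimal control.

## 1. Introduction

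Let $\Omega\subseteq\mathbb R^d$, $d\ge2$, be a bounded domain, and let $y_d\in L^2(\Omega)$. This note is concerned with the minimization of
$$J(u):=\frac12\|Su-y_d\|^2+\int_\Omega g(u(x))\,dx \tag{1.1}$$
over $u\in L^2(\Omega)$. Here, $\|\cdot\|$ is the $L^2(\Omega)$-norm, and $y=Su\in H^1_0(\Omega)$ solves $-\Delta y=u$. The function $g:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, and of superlinear growth. The main example is
$$g(v):=\frac\alpha2v^2+I_{\mathbb Z\cap[-b,b]}(v),\qquad \alpha>0,\quad 1\le b<\infty. \tag{1.2}$$

Wachsmuth [11] proposed a descent method for (1.1) that enforces the maximum principle on a subset of $\Omega$ in each step. He proved, without a rate, that the residual in the maximum principle tends to zero if $\operatorname{dom}g$ is compact. Compactness is introduced there as a simplification. A greedy implementation needed at most ten iterations on all meshes for a test problem with the cost (1.2).

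Our aim is to find out how far this convergence theorem can be improved. For $0<\delta\le1/4$, define
$$n(\delta):=\begin{cases}\delta^{-1}&\text{if }d=2,3,\\ \delta^{-1}|\log\delta|&\text{if }d=4,\\ \delta^{-d/4}&\text{if }d\ge5,\end{cases}\qquad q:=\max(1,d/4).$$
If $\operatorname{dom}g$ is compact, a standard argument shows that $O(n(\delta))$ iterations suffice for accuracy $\delta$. Our main result, Theorem 4.5, is that this order is attained by the greedy method for the cost (1.2), on every domain and for all line-search parameters. No bound $o(n(\delta))$ holds for all problems, even if its constant may depend on the problem. Theorem 5.1 shows that the compactness assumption cannot be dropped if $d\ge5$.

The desired states and initial controls in the examples depend on the line-search parameters. We make no claims about other step-size rules or about discretized problems. Related work is discussed in Section 3.

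## 2. Sensitivity analysis

In this section, we study how state and adjoint react if the control is changed on a small set. The operator $S$ is self-adjoint, injective, and order preserving. A change $w$ of the control changes the adjoint by $Kw$, where $K:=S^2$. Set
$$\omega(m):=\begin{cases}m&\text{if }d=2,3,\\ m\log(2+1/m)&\text{if }d=4,\\ m^{4/d}&\text{if }d\ge5.\end{cases}$$
Then $\omega$ is increasing, $\omega(m)/m$ is non-increasing, and
$$\lim_{\xi\searrow0}\xi^{-1}\omega\big(\Lambda/n(\xi)\big)=\Lambda^{1/q}\quad\text{for all }\Lambda>0. \tag{2.1}$$
We fix a smooth $H:\mathbb R\to[0,1]$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Relations between sets are understood up to null sets.

**Lemma 2.1.**

(i) If $B\subseteq\Omega$ is measurable and $|w|\le\chi_B$, then $\|Sw\|^2\le C|B|\,\omega(|B|)$.

(ii) For each $\Omega'\Subset\Omega$ there is $c_0>0$ such that $\|S\chi_D\|^2\ge c_0|D|\,\omega(|D|)$ for all balls $D\subseteq\Omega'$.

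*Proof.* The Green function of $\Omega$ is bounded by that of a larger ball. Hence the kernel of $K$ is at most $C$, $C\log(2+1/|x-y|)$, or $C|x-y|^{4-d}$ in the three cases. The integral of this bound over $y\in B$ is largest if $B$ is a ball centered at $x$. This gives $K\chi_B\le C\omega(|B|)$, and (i) follows from $\|Sw\|^2\le\int_BK\chi_B\,dx$.

If $\varphi\in C_c^\infty(\Omega)$ equals one on $D$, then $|D|\le\|S\chi_D\|\,\|\Delta\varphi\|$. So for (ii) we need such a $\varphi$ with $\|\Delta\varphi\|^2\le C|D|/\omega(|D|)$. A fixed function works if $d\le3$ or if the radius $r$ of $D$ is bounded away from zero. Otherwise, let $D$ be centered at $0$, and put $r_0:=\frac12\operatorname{dist}(\Omega',\partial\Omega)$. Take
$$\varphi=H\Big(\frac{\log(r_0/|x|)}{\log(r_0/r)}\Big)\ \text{ if }d=4,\qquad \varphi=H(2-|x|/r)\ \text{ if }d\ge5.$$
Then $\|\Delta\varphi\|^2$ is at most $C/\log(r_0/r)$ and $Cr^{d-4}$, respectively. ∎

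For $d\ne4$, part (i) is [11, Lemma 2.2]. Next, we construct integer-valued perturbations that cannot be seen from outside a small ball. We call them *cells*.

**Lemma 2.2.** Let $\eta>0$. For all sufficiently small $m>0$ there are a ball $U$, a function $f:U\to\{0,\pm1\}$, and $\theta\in C_c^\infty(U)$ with the following properties, wherever $U$ is placed in $\Omega$. The set $F:=\{f\ne0\}$ has measure $m$. We have $|\theta|\le1$ and $\theta=f$ on $F$. The function $Kf$ has compact support in $U$, and
$$|U|\le C_\eta m,\qquad \|Kf\|_\infty\le\eta\,\omega(m),\qquad\|\Delta\theta\|^2\le C_\eta m^{1-4/d}.$$

*Proof.* We start in the unit ball and write $\varrho=|x|^d$. For small $a>0$, set
$$f=1\ \text{ if }\varrho\in[\tfrac14,\tfrac14+a]\cup[\tfrac34-a,\tfrac34],\qquad f=-1\ \text{ if }|\varrho-\varrho_a|\le a,$$
and $f=0$ elsewhere. Here, $\varrho_a$ is chosen such that $\varrho^{2/d}$ has the same mean over the last interval as over the union of the first two. As $a\to0$, $\varrho_a$ tends to a point of $(\frac14,\frac34)$. So the three intervals are disjoint for small $a$, and $\theta$ exists. By construction, $\int f\,dx=\int f|x|^2dx=0$.

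A bounded radial function with zero integral and support in a ball is the Laplacian of a radial function supported in the same ball. Hence $f=\Delta y$. Since $2d\int y\,dx=\int f|x|^2dx=0$, also $y=\Delta v$ with compactly supported $v$. Radial integration gives $|y|+|v|\le Ca$.

Now rescale to the radius $r$ for which $4a|U|=m$. Then $Kf=r^4v(\cdot/r)$, so
$$\|Kf\|_\infty\le Ca^{1-4/d}m^{4/d}.$$
If $d\ge5$, we take $a$ small. If $d\le4$, we fix $a$ and use $m^{4/d}=o(\omega(m))$. The other bounds follow by scaling. ∎

We will use that countably many balls of sufficiently small total volume can be placed disjointly in a given cube. To see this, enclose them in dyadic cubes and insert these in order of decreasing size.

The second perturbation shifts the adjoint by an exact constant on a ball. After a translation, we can fix $\ell>0$ with $\{|x|\le5\ell\}\subseteq\Omega$.

**Lemma 2.3.** There are smooth functions $R_1,\dots,R_4$ of $\xi$ near $0$, with $R_i(0)=i\ell$ and $R_i'<0$, and radial functions $V_\xi$, of class $C^2$ in $(\xi,x)$, with the following properties. We have $V_\xi=1$ for $|x|\le R_1(\xi)$ and $V_\xi=0$ for $|x|\ge R_4(\xi)$, and $V_\xi$ decreases strictly in between. The function $Q_\xi:=\int_0^\xi V_\zeta\,d\zeta$ satisfies
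$$Q_\xi=K\Big(\sum_{i=1}^4(-1)^i\chi_{\{R_i(\xi)<|x|<i\ell\}}\Big)\quad\text{for small }\xi\ge0. \tag{2.2}$$

*Proof.* Given $0<R_1<\dots<R_4$ and $a\in\mathbb R^4$, define
$$M(r):=\sum_{R_i<r}a_i,\qquad L(r):=\int_0^rMt^{1-d}dt,$$
$$G(r):=\int_0^rLt^{d-1}dt,\qquad V(r):=1+\int_0^rGt^{1-d}dt.$$
Then $\Delta V=L$, and $\Delta^2V$ consists of the surface measures of the spheres $|x|=R_i$ with weights $a_iR_i^{1-d}$.

Suppose that $a\ne0$ and $\sum a_i=L(R_4)=G(R_4)=0$. The function $L\not\equiv0$ vanishes at $R_1$ and $R_4$, is monotone on each $[R_i,R_{i+1}]$, and has zero weighted integral. Hence $L(R_2)L(R_3)<0$. It follows that the three values of $M$ on $(R_1,R_4)$ alternate in sign, and so do $a_1,\dots,a_4$. Moreover, $L$ changes sign exactly once. Therefore $G$ has the strict sign of $a_1$ on $(R_1,R_4)$, and so does $V(R_4)-1$.

Consequently, the linear map $a\mapsto(\sum a_i,\,L(R_4),\,G(R_4),\,V(R_4)-1)$ is invertible. The preimage $a(R)$ of $(0,0,0,-1)$ is smooth in $R$ and satisfies $(-1)^ia_i(R)>0$. The associated $V$ has the required shape. It is $C^2$ in $(R,r)$, because the contribution of $a_i$ vanishes to third order at $r=R_i$.

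Let $R(\xi)$ solve $R_i'=-|a_i(R)|R_i^{1-d}$ with $R_i(0)=i\ell$, and let $V_\xi$ belong to $R(\xi)$. Integrating the surface measures with respect to $\xi$ shows that $\Delta^2Q_\xi$ is the sum in (2.2). Since $Q_\xi$ has compact support in $\Omega$, the claim follows. ∎

## 3. The algorithm

Let us recall the method of [11]. Given $u_k$, compute the adjoint $p_k:=S(Su_k-y_d)$ and a measurable selection
$$\tilde u_k(x)\in\operatorname*{arg\,min}_{v\in\mathbb R}\ vp_k(x)+g(v).$$
We define the pointwise *gain* and the residual by
$$\phi_k:=(u_k-\tilde u_k)p_k+g(u_k)-g(\tilde u_k)\ge0,\qquad\rho_k:=\int_\Omega\phi_k\,dx.$$
The sign of $\rho_k$ is opposite to that in [11]. With $w_B:=\chi_B(\tilde u_k-u_k)$, expanding the square gives
$$J(u_k+w_B)-J(u_k)=-\int_B\phi_k\,dx+\frac12\|Sw_B\|^2, \tag{3.1}$$
see [11, Lemma 2.1]. The same expansion at an arbitrary control shows
$$J(u_k)-\inf J\le\rho_k. \tag{3.2}$$

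**Algorithm 1.** Let $\beta,\sigma\in(0,1)$, a tolerance $\delta\ge0$, and $u_0$ with $J(u_0)<\infty$ be given. For $k=0,1,\dots$:

1. Stop if $\rho_k\le\delta$.
2. For $t=1,\beta,\beta^2,\dots$, choose $B$ with $|B|\le t|\Omega|$ and $\int_B\phi_k\,dx\ge t\rho_k$, until $J(u_k+w_B)-J(u_k)\le-\sigma\int_B\phi_k\,dx$.
3. Set $t_k:=t$ and $u_{k+1}:=u_k+w_B$.

By (3.1), a set $B$ is accepted if and only if
$$\frac12\|Sw_B\|^2\le(1-\sigma)\int_B\phi_k\,dx. \tag{3.3}$$
We call the algorithm *greedy* if $B$ always maximizes $\int_B\phi_k\,dx$ subject to $|B|\le t|\Omega|$. Such a set is admissible in step 2, and there is $\mu\ge0$ with
$$\{\phi_k>\mu\}\subseteq B\subseteq\{\phi_k\ge\mu\},\qquad |B|=t|\Omega|\ \text{ if }\mu>0. \tag{3.4}$$
All our results hold regardless of how ties in $B$ or $\tilde u_k$ are broken.

We briefly review the literature. The convergence proof in [11] follows [12]. Greedy sets are combined with a trust region in [3, 9]. The convex counterpart of Algorithm 1 is the conditional gradient method. Kunisch and Walter [7] proved the rate $O(1/k)$ for its generalized version with backtracking, and faster rates under growth conditions. Lower bounds for conditional gradient methods go back to Canon and Cullum [1], see also [6, 4]. Those examples rely on convex combinations in finite dimensions and do not apply to Algorithm 1. We are not aware of a published lower bound for it.

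Prescribing the iterates first and fitting the data afterwards is a familiar device, see [2]. Sources without exterior field are known as nonradiating sources, see, e.g., [8]. Filling a region with mutually invisible layered balls is the idea behind Hashin's sphere assemblage [5].

For comparison with the lower bounds, we record the estimate that results from the proof of [11, Theorem 4.4] and the usual counting argument.

**Lemma 3.1.** Let $\operatorname{dom}g$ be compact and $0<\delta\le1/4$. Then Algorithm 1 stops after at most $Cn(\delta)$ iterations. The constant depends only on $\Omega,g,\beta,\sigma$ and on an upper bound for $J(u_0)-\inf J$.

*Proof.* If $t$ is rejected, then (3.3) and Lemma 2.1 give $\rho_k\le C\omega(t)$. By (2.1), an iteration with $\rho_k>\xi$, where $0<\xi\le1/4$, has $t_k\ge c/n(\xi)$. It therefore decreases $J$ by at least $c\xi/n(\xi)$.

Due to (3.2), at most $Cn(\xi)$ iterates have an error $J(u_k)-\inf J$ in $(\xi,2\xi]$, and at most $C$ have an error above $1/4$. Likewise, at most $Cn(\delta)$ iterates satisfy $J(u_k)-\inf J\le\delta<\rho_k$. Summing over $\xi=2^j\delta\le1/4$ proves the claim. ∎

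## 4. Construction of slowly converging examples

Throughout this section, $g$ is given by (1.2). We run the greedy algorithm with tolerance zero and set
$$N(\delta):=\min\{k:\ J(u_k)-\inf J\le\delta\}.$$
By (3.2), the algorithm with tolerance $\delta$ performs at least $N(\delta)$ iterations.

We work with the switching function $\psi_k:=-p_k-\alpha/2$. Suppose that $|\psi_k|<\alpha$ and $u_k\in\{0,1\}$. Then $\tilde u_k\in\{0,1\}$, with $\tilde u_k=1$ where $\psi_k>0$ and $\tilde u_k=0$ where $\psi_k<0$, and
$$\phi_k=\big((1-2u_k)\psi_k\big)^+. \tag{4.1}$$

The construction works as follows. The initial control is wrong on many cells. On a central ball, the gain lies just below that of the best remaining cell, but above that of the next one. A long trial step runs into this ball and is rejected. The accepted step corrects one cell and four thin shells. The shells lower the gain on the central ball by exactly the amount that makes the situation repeat.

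**The geometry.** Fix a closed cube $\Omega_1\subseteq\Omega$ disjoint from $\{|x|\le5\ell\}$, and put $D^*:=\{|x|<2\ell/3\}$. Fix $\xi^*\in(0,\alpha/8]$ such that Lemma 2.3 applies on a neighborhood of $[-\xi^*,\xi^*]$, with $|R_i-i\ell|<\ell/4$ there. Let $A$ be the union of the four annuli $\{R_i(\xi^*)\le|x|\le R_i(-\xi^*)\}$. On the $i$-th annulus, define $z(x)$ and $s(x)$ by
$$|x|=R_i(z(x)),\qquad s(x)=(-1)^i.$$
By compactness, there is $\kappa\in(0,\frac12]$ such that for $0\le\xi\le\xi^*$
$$V_\xi\le1-\kappa\ \text{ on }\{|x|\ge R_1(-\xi^*)\},\qquad \kappa\le1-sV_\xi\le2\ \text{ on }A. \tag{4.2}$$
For $x\in A$ and $|T|\le\xi^*$, let
$$\Gamma(x,T):=s(x)T-Q_T(x)=s(x)\int_0^T\big(1-s(x)V_\zeta(x)\big)\,d\zeta.$$
We fix $\psi^0\in C^2(\bar\Omega)$ such that

- $|\psi^0|\le\alpha/2$, and $\psi^0=-\alpha/2$ outside a compact subset of $\Omega$;
- $\psi^0=0$ on $\Omega_1$, and $\psi^0(x)=\Gamma(x,z(x))$ on $A$;
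- $\psi^0=0$ for $|x|\le\ell/2$, $\psi^0<0$ for $\ell/2<|x|<\ell$, and $\psi^0$ is a non-increasing function of $|x|$ on $D^*$.

These conditions are compatible, since $|\Gamma|\le\alpha/4$, and since $s=-1$ and $z>0$ on $A\cap\{|x|<\ell\}$. With $c_0$ from Lemma 2.1 for $\Omega'=D^*$, we fix $\Lambda\ge1$ such that
$$c_0(1-\beta)^2\Lambda^{1/q}\ge128. \tag{4.3}$$

**The scales.** The speed of convergence is controlled by a number $\xi_0>0$ and a positive function $W\in C^2((0,2\xi_0])$ satisfying
$$4|\xi W'|\le W,\qquad|\xi^2W''|\le W,\qquad W(\xi_0)\ge\xi_0^{1/4},\qquad\int_0^{2\xi_0}W(\xi)\frac{d\xi}\xi\le\epsilon. \tag{4.4}$$
The constants $c,C$ below depend only on $\Omega,\alpha,\beta,\sigma$. The number $\epsilon\in(0,\frac12]$ is taken sufficiently small in terms of these constants.

By (4.4), $W\xi^{-1/4}$ is non-increasing and $W\xi^{1/4}$ is non-decreasing. Hence $\xi^{1/4}\le W(\xi)\le\epsilon$ on $(0,\xi_0]$. In particular, $\xi_0\le\epsilon^4$ is small. Define
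$$e(\xi):=\frac{\xi}{n(\xi)W(\xi)}\,H(2-\xi/\xi_0)\quad\text{for }0<\xi<2\xi_0,$$
and $e:=0$ elsewhere. This function is increasing on $[0,\xi_0]$. It satisfies $|e^{(i)}(\xi)|\le C\xi^{7/4-i}$ for $\xi>0$ and $i=0,1,2$, so that $\|e\|_{H^2(\mathbb R)}\le C$.

We define a sequence $\xi_k\searrow0$ by
$$\xi_k=\xi_{k+1}+e_k,\qquad e_k:=e(\xi_{k+1}).$$
Let $\tau_k$ be the smallest of the trial volumes $\beta^l|\Omega|$ that is at least $\Lambda/n(\xi_k)$. From $W\ge\xi^{1/4}$, $n(\xi)\ge1/\xi$, and (2.1), we get
$$e_k\le e(\xi_k)\le\xi_0^{3/4}\min(\xi_k,\tau_k),\qquad \tfrac12\Lambda^{1/q}\xi_k\le\omega(\tau_k)\le2(\Lambda/\beta)^{1/q}\xi_k. \tag{4.5}$$
In particular, $\xi_k\le2\xi_{k+1}$, and therefore
$$\sum_k\tau_k\le C\sum_k\frac1{n(\xi_{k+1})}=C\sum_ke_k\frac{W(\xi_{k+1})}{\xi_{k+1}}\le C\epsilon. \tag{4.6}$$

**The steps.** The set $\Sigma_k:=\{x\in A:\xi_{k+1}<z(x)<\xi_k\}$ consists of four shells, and $|\Sigma_k|\le Ce_k\le\tau_k/2$. Apply Lemma 2.2 with $m=\tau_k-|\Sigma_k|$ and $\eta=\frac14(1-\sigma)(\beta/\Lambda)^{1/q}$. This gives cells $(U_k,F_k,f_k,\theta_k)$ with
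$$\|Kf_k\|_\infty\le\tfrac12(1-\sigma)\xi_k. \tag{4.7}$$
By (4.6), the balls $U_k$ can be placed disjointly in $\Omega_1$. We set
$$B_k:=F_k\cup\Sigma_k,\qquad w_k:=f_k+s\chi_{\Sigma_k},\qquad E_k:=\bigcup_{j\ge k}(U_j\cup\Sigma_j).$$
Note that $|B_k|=\tau_k$.

**The central ball.** Define $r_k$ by
$$\|S\chi_{\{|x|<r_k\}}\|=\|S\chi_{E_k}\|+2(\xi_k|\Omega|)^{1/2}. \tag{4.8}$$
The right-hand side is at most $C\epsilon^{1/2}$ and decreases to zero. Hence $r_k$ is well defined, $r_0\le\ell/2$, and $r_k\searrow0$.

Choose radial functions $0\le h_j\in C_c^\infty(\{|x|<3\ell/4\})$ with $\|h_j\|_{C^2}\le2^{-j-1}e_j$ that vanish for $|x|\le r_j$ and increase strictly for $r_j\le|x|\le2\ell/3$. Then $h:=\sum_jh_j$ is strictly increasing in $|x|$ on $D^*$. Since $(e_j)$ is decreasing, we have
$$\|h\|_{C^2}\le\xi_0,\qquad h<e_k\ \text{ on }\{|x|<r_k\}. \tag{4.9}$$

**The data.** With $T(x):=z(x)+e(z(x))$, define
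$$\bar\psi(x):=\begin{cases}\Gamma(x,T(x))&\text{on }A,\\ \xi_j\theta_j(x)-Kf_j(x)&\text{on }U_j,\\ \psi^0(x)-h(x)&\text{elsewhere.}\end{cases}$$
Finally, put
$$\bar p:=-\bar\psi-\frac\alpha2,\qquad\bar u:=\chi_{\{\bar\psi>0\}},\qquad y_d:=S\bar u+\Delta\bar p,\qquad u_k:=\bar u-\sum_{j\ge k}w_j.$$
We will show that these $u_k$ are the iterates of the algorithm.

**Lemma 4.1.** We have $\|y_d\|\le C$, and $\bar u$ is the unique minimizer of $J$. Each $u_k$ takes values in $\{0,1\}$, and its switching function satisfies
$$\psi_k=\bar\psi+Q_{\xi_k}+\sum_{j\ge k}Kf_j,\qquad|\psi_k|<\alpha. \tag{4.10}$$

*Proof.* On $A$, the difference $\bar\psi-\psi^0$ is radial and vanishes near $\partial A$. It is bounded in $H^2$, because $\Gamma$ is $C^2$ and $e$ is bounded in $H^2(\mathbb R)$. On the cells, (4.5) and (4.7) give
$$\xi_j^2\|\Delta\theta_j\|^2\le C\omega(\tau_j)^2\tau_j^{1-4/d}\le C\tau_j,\qquad\|\Delta Kf_j\|^2=\int_\Omega f_jKf_j\,dx\le\tau_j.$$
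The first estimate uses $d\ge2$. By (4.6) and (4.9), $\bar p$ is bounded in $H^2$, and it has compact support. So $\|y_d\|\le C$, and $\bar p$ is the adjoint associated with $\bar u$.

Since $|\bar\psi-\psi^0|\le C\xi_0$, we have $|\bar\psi|<\alpha$, and $\bar u$ minimizes $v\bar p+g(v)$ pointwise. As in [11, Corollary 3.2], this implies $J(u)-J(\bar u)\ge\frac12\|S(u-\bar u)\|^2$ for all $u$.

By (4.2) and (4.7), $w_j\bar\psi>0$ on $B_j$. Hence $u_k\in\{0,1\}$, and $1-2u_k=w_j$ on $B_j$ for $j\ge k$. The formula for $\psi_k$ follows from (2.2). It gives $|\psi_k-\psi^0|\le C\xi_0<\alpha/2$. ∎

**Lemma 4.2.** Let $\Sigma_k':=\{x\in A:\xi_{k+1}-e_k/\kappa<z(x)<\xi_k\}$. The following holds for all $k$.

(i) On $D^*$, we have $u_k=0$, and $\psi_k=\xi_k+\psi^0-h$ is strictly decreasing in $|x|$.

(ii) $\phi_k\le2\xi_k$ and $\{\phi_k\ge\xi_k\}=B_k$.

(iii) $\{\phi_k>\xi_{k+1}\}\subseteq F_k\cup D^*\cup\Sigma_k'$.

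(iv) $\tilde u_k\ge u_k$ outside $E_k$.

*Proof.* On $D^*$ we have $\bar\psi\le0$ and $Q_{\xi_k}=\xi_k$. This proves (i), and shows that $\phi_k<\xi_k$ almost everywhere on $D^*$. Outside $E_k$ we have $u_k=\bar u$ and $\psi_k\ge\bar\psi$. There, $u_k=1$ implies $\psi_k>0$, which proves (iv).

For (ii) and (iii), we evaluate (4.1) on the rest of $\Omega$. On $F_j$ with $j\ge k$, we have $\psi_k=\xi_jf_j$ and $\phi_k=\xi_j$.

On $\bigcup_{j\ge k}\Sigma_j=\{0<z<\xi_k\}$, the gain is the positive part of
$$s\psi_k=T-s(Q_T-Q_{\xi_k})=\xi_k+\int_{\xi_k}^T(1-sV_\zeta)\,d\zeta.$$
If $z>\xi_{k+1}$, then $\xi_k<T\le\xi_k+e(\xi_k)$, so that $\xi_k<\phi_k\le2\xi_k$. If $z<\xi_{k+1}$, then $\xi_k-T\ge\xi_{k+1}-z$, and (4.2) yields
$$s\psi_k\le\xi_k-\kappa(\xi_{k+1}-z).$$
This is less than $\xi_k$, and it is at most $\xi_{k+1}$ outside $\Sigma_k'$.

At all remaining points $u_k=\bar u$, so $\phi_k\le|\psi_k-\bar\psi|$. If $|x|\ge R_1(-\xi^*)$, then (4.2), (4.5), and (4.7) give $\phi_k\le(1-\kappa)\xi_k\le\xi_{k+1}$. Otherwise, $0\le\psi_k-\bar\psi\le\xi_k$, and there are two possibilities. Either $2\ell/3\le|x|<R_1(\xi_k)$, where $\bar\psi\le-\xi_k$ because $\xi_0$ is small, or $\ell<|x|<R_1(-\xi^*)$, where $\bar\psi>0$. In both cases $\phi_k=0$. ∎

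**Lemma 4.3.** The greedy algorithm started at $u_0$ generates the sequence $(u_k)$.

*Proof.* By Lemma 4.2(ii), $B_k$ is the only greedy set for the volume $\tau_k$, and $w_{B_k}=w_k$. By (4.5) and (4.7), the function $Kw_k=Kf_k+Q_{\xi_k}-Q_{\xi_{k+1}}$ is bounded in modulus by $(1-\sigma)\xi_k$. Hence
$$\|Sw_k\|^2\le(1-\sigma)\xi_k\tau_k\le(1-\sigma)\int_{B_k}\phi_k\,dx,$$
and $B_k$ satisfies (3.3).

It remains to show that all earlier trials fail. Let $B$ be greedy for a volume $m\in[\tau_k/\beta,|\Omega|]$, and let $\mu$ be as in (3.4). Then $\mu<\xi_k$ and $B\supseteq B_k$. Since $\int_B\phi_k\,dx\le2m\xi_k$, it suffices to prove
$$\|Sw_B\|\ge2(m\xi_k)^{1/2}. \tag{4.11}$$

Suppose first that $\mu\le\xi_{k+1}$. By (4.9) and Lemma 4.2(i), $w_B=1$ on $\{|x|<r_k\}$. Together with Lemma 4.2(iv), this gives
$$w_B+\chi_{E_k}\ge\chi_{\{|x|<r_k\}}.$$
As $S$ preserves order, (4.11) follows from (4.8).

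Now let $\mu>\xi_{k+1}$. Then $|B|=m$. By Lemma 4.2, $B=F_k\cup D\cup\Sigma$ with a ball $D\subseteq D^*$ and a set $\Sigma\subseteq\Sigma_k'$. The set $\Sigma_k'$ consists of four shells of thickness at most $Ce_k$, and the Green function has uniformly bounded integrals over the spheres in these shells. With (4.5), we obtain
$$|\Sigma|\le Ce_k\le\tfrac12(1-\beta)m,\qquad\|Sw_\Sigma\|\le\|S\chi_{\Sigma_k'}\|\le Ce_k\le2(m\xi_k)^{1/2}.$$
Since $|F_k|\le\beta m$, it follows that $|D|\ge\frac12(1-\beta)m$. Lemma 2.1(ii), (4.5), and (4.3) imply
$$\|S\chi_D\|^2\ge\tfrac14c_0(1-\beta)^2m\,\omega(m)\ge16m\xi_k.$$
Finally, $Sf_k$ is orthogonal to $S(\chi_D+w_\Sigma)$, because $Kf_k$ vanishes outside $U_k$. Thus $\|Sw_B\|\ge\|S\chi_D\|-\|Sw_\Sigma\|$, which gives (4.11). ∎

**Lemma 4.4.** Let $0<\xi\le\xi_0/2$ and $\delta:=\frac\sigma2\xi W(\xi)$. Then $N(\delta)\ge c\,W(\xi)^{q+1}n(\delta)$.

*Proof.* Step $j$ decreases $J$ by at least
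$$\sigma\xi_j\tau_j\ge\sigma\frac{\xi_{j+1}}{n(\xi_{j+1})}=\sigma e_jW(\xi_{j+1}).$$
Summing over $j\ge k$ and using the monotonicity of $W\xi^{\pm1/4}$, we find
$$J(u_k)-J(\bar u)\ge2^{-1/4}\sigma\int_0^{\xi_k}W\,d\zeta\ge\frac\sigma2\xi_kW(\xi_k).$$
This exceeds $\delta$ whenever $\xi_k>\xi$. The sequence $(\xi_k)$ crosses $[\xi,2\xi]$ in steps of length at most $e(2\xi)$. Hence
$$N(\delta)\ge\frac{\xi}{e(2\xi)}=\frac12W(2\xi)\,n(2\xi)\ge c\,W(\xi)^{q+1}n(\delta).$$
For $d=4$, the last step uses $\delta\ge\frac\sigma2\xi^{5/4}$ to compare the logarithms. ∎

Three choices of $W$ now give the main result.

**Theorem 4.5.** Let $\Omega\subseteq\mathbb R^d$, $d\ge2$, be a bounded domain, let $g$ be given by (1.2), and let $\beta,\sigma\in(0,1)$. There are $c,C>0$ such that the following holds for the greedy version of Algorithm 1.

(a) For every sufficiently small $\delta>0$ there are $y_d$ and $u_0$ with
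$$N(\delta)\ge c\,n(\delta).$$

(b) There is one pair $(y_d,u_0)$ such that, for all sufficiently small $\delta>0$,
$$N(\delta)\ge c\,n(\delta)\,|\log\delta|^{-(q+2)}.$$

(c) For every positive function $\tilde n$ with $\tilde n(\delta)=o(n(\delta))$ as $\delta\searrow0$, there is one pair $(y_d,u_0)$ with
$$\limsup_{\delta\searrow0}N(\delta)/\tilde n(\delta)=\infty.$$

In all cases, $\|y_d\|\le C$, the control $u_0$ takes values in $\{0,1\}$, and (1.1) has a unique solution.

*Proof.* We fix $\epsilon$ such that Lemmas 4.1–4.4 hold. Note that $\delta\le\xi$ in Lemma 4.4.

For (a), take $W(\xi)=\frac\epsilon5(\xi/\xi_0)^{1/4}$. It satisfies (4.4) for every $\xi_0\le(\epsilon/5)^4$. Apply Lemma 4.4 with $\xi=\xi_0/2$. Then $W(\xi)$ is a fixed constant, and $\delta$ is a fixed multiple of $\xi_0$.

For (b), take $W(\xi)=|\log\xi|^{-(q+2)/(q+1)}$, which satisfies (4.4) if $\xi_0$ is small. Every small $\delta$ occurs in Lemma 4.4, and $|\log\xi|\le|\log\delta|$.

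For (c), put $\zeta_0:=\xi_0:=(\epsilon/(8\pi))^4$. For $j\ge1$, choose $0<\zeta_j\le2^{-j}\xi_0$ such that $\tilde n\le2^{-j(q+2)}n$ on $(0,\zeta_j]$. Take
$$W(\xi):=\frac\epsilon{8\pi}\sum_{j\ge0}\frac{2^{-j}}{\cosh\big(\frac14\log(\xi/\zeta_j)\big)}.$$
Each term satisfies the two differential inequalities in (4.4). Moreover, $W(\xi_0)\ge\xi_0^{1/4}$ and $\int_0^\infty W\,d\xi/\xi=\epsilon$. Lemma 4.4 with $\xi=\zeta_j$ gives $\delta_j\le\zeta_j$ with
$$N(\delta_j)\ge c\,2^{-j(q+1)}n(\delta_j)\ge c\,2^j\tilde n(\delta_j).\qquad∎$$

The initial errors in (a) are bounded independently of $\delta$. Together with Lemma 3.1, this shows that the worst-case number of iterations has the exact order $n(\delta)$. In particular, on the unit square with the parameters of [11, Section 5], there is a single problem for which the error is not $O(k^{-a})$ for any $a>1$.

**Remark 4.6.** The deterioration for $d\ge4$ is caused by the choice of the sets. Applying Lyapunov's convexity theorem on each piece of finer and finer partitions gives sets with $|B|=t|\Omega|$ and $\int_B\phi_k\,dx=t\rho_k$ whose characteristic functions converge weakly to $t$. Such diffuse variations are standard in proofs of the maximum principle, see [10]. Since $S$ is compact, one can achieve $\|Sw_B\|\le Ct$. With these sets, the proof of Lemma 3.1 gives $O(\delta^{-1})$ iterations in every dimension. The greedy rule, in contrast, has the worst order that any admissible rule can have.

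## 5. Unbounded controls

We now turn to the compactness assumption in [11, Theorem 4.4]. It is not needed if $d\le3$. In this case, $J(u_k)\le J(u_0)$ bounds $p_k$ in $L^\infty(\Omega)$. Hence $|\tilde u_k|\le M$ and $|u_k|\le M+|u_0|$ for some $M$, and
$$\|Sw_B\|^2\le C\|w_B\|_{L^1(\Omega)}^2\le C|B|\int_B(2M+|u_0|)^2dx=o(|B|)$$
uniformly in $k$. As in Lemma 3.1, the step-sizes are bounded below whenever $\rho_k$ is, so that $\rho_k\to0$. We leave the case $d=4$ open. For $d\ge5$, the conclusion fails.

**Theorem 5.1.** Let $\Omega\subseteq\mathbb R^d$, $d\ge5$, be a bounded domain. Let $\beta,\sigma\in(0,1)$, $1<\gamma<d/4$, and
$$g(v):=|v|^\gamma+I_Z(v),\qquad Z:=\{0,1,2,4,8,\dots\}.$$
Then there are $y_d\in L^2(\Omega)$ and an unbounded $u_0\in L^2(\Omega)$ with $J(u_0)<\infty$ such that the greedy algorithm with tolerance zero generates an infinite sequence. This sequence converges in $L^2(\Omega)$ to a non-optimal control, and
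$$\inf_k\rho_k>0,\qquad\lim_{k\to\infty}J(u_k)>\inf J.$$

*Proof.* Put $\pi_j:=(2^\gamma-1)2^{j(\gamma-1)}$ for $j\ge0$. The minimizer of $vp+g(v)$ is $0$ for $-p<1$, it is $1$ for $1<-p<\pi_0$, and it is $2^{j+1}$ for $\pi_j<-p<\pi_{j+1}$. Since $d>4\gamma$, there is $a\in(0,\frac12)$ with
$$a(d-4)>2(\gamma-1),\qquad ad>\max(2,\gamma). \tag{5.1}$$
Fix $\lambda>0$ with $3\lambda<\pi_0-1$, and set $\mu_j:=\lambda(1-2^{-j})$ and $\lambda_k:=\lambda(1+2^{-k})$. Fix disjoint closed cubes $\Omega_1,\Omega_2\subseteq\Omega$ and $\varphi\in C_c^\infty(\Omega\setminus\Omega_2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $\Omega_1$.

We choose a large integer $j_0$, and then a large integer $l$. The constants below depend on neither.

For $j\ge j_0$, let $D_j$ be balls of radius $2^{-aj}$ whose concentric doubles $D_j'$ are disjoint and lie in $\Omega_2$. Let $\varphi_j\in C_c^\infty(D_j')$ be rescaled copies of one function, with $0\le\varphi_j\le1$ and $\varphi_j=1$ on $D_j$.

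In $\Omega_1$, we place disjoint cells $(U_k,F_k,f_k,\theta_k)$ from Lemma 2.2, with $\eta=1$ and $|F_k|=\tau_k:=\beta^{l(k+1)}|\Omega|$. For large $l$,
$$\sum_{i\ge k}\tau_i\le\beta^{-1/2}\tau_k,\qquad\|Kf_k\|_\infty\le\tfrac14(1-\sigma)\lambda,\qquad\sum_k|U_k|\le|D_{j_0}|. \tag{5.2}$$
Define
$$P:=\varphi+\sum_{j\ge j_0}(\pi_j+2^{-j}\mu_j)\varphi_j+\sum_{k\ge0}\lambda_k\theta_k.$$
By (5.1) and Lemma 2.2, $P$ is a compactly supported $H^2$-function.

Let $u_0:=2^j$ on $D_j$ and $u_0:=(1-f_k)/2$ on $F_k$. Elsewhere, let $u_0$ be the smallest minimizer of $g(v)-vP$. Then $0\le u_0\le2^{j+1}$ on $D_j'$, and $u_0\in\{0,1\}$ outside these balls. So $u_0\in L^2(\Omega)$ and $g(u_0)\in L^1(\Omega)$ by (5.1). The choice $y_d:=Su_0-\Delta P$ gives $p_0=-P$.

We claim that $u_k=u_0+\sum_{i<k}f_i$. For this control, $-p_k=P-\sum_{i<k}Kf_i$. Hence $\tilde u_k\in\{0,1\}$ on $\Omega_1$, and

- on $F_i$ with $i\ge k$, we have $\phi_k=\lambda_i$ and $\tilde u_k-u_k=f_i$;
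- on $D_j$, we have $\phi_k=\mu_j$ and $\tilde u_k-u_k=2^j$;
- on $U_i$ with $i<k$, we have $\phi_k\le\lambda/4<\mu_{j_0}$;
- elsewhere, $\phi_k=0$ and $\tilde u_k\ge u_k$.

The greedy set for the volume $\tau_k$ is $F_k$, and it satisfies (3.3) by (5.2).

Let $B$ be greedy for a volume $m\ge\tau_k/\beta$. The sets $F_i$ with $i\ge k$ have total measure at most $\beta^{1/2}m$. So $B$ contains all of them, and it contains $D_j$ for all large $j$. Let $j$ be the smallest index with $D_j\subseteq B$. If $j>j_0$, then
$$(1-\beta^{1/2})m\le\sum_{i\ge j-1}|D_i|\le C|D_j|.$$
If $j=j_0$, we use the last inequality of (5.2) instead. In both cases,
$$\int_B\phi_k\,dx\le C|D_j|,\qquad\Big|B\cap\bigcup_iU_i\Big|\le C|D_j|.$$
We have $|w_B|\le1$ on the cells and $w_B\ge2^j\chi_{D_j}$ outside them. Lemma 2.1(ii) therefore gives
$$\|Sw_B\|\ge2^j\|S\chi_{D_j}\|-C|D_j|^{1/2}\ge\big(c\,2^{j(1-2a)}-C\big)|D_j|^{1/2}.$$
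Since $a<\frac12$, condition (3.3) is violated if $j_0$ is large. This proves the claim.

The sequence $(u_k)$ converges in $L^2(\Omega)$, and $J(u_k)$ converges to the value of $J$ at the limit. Finally, let $E\subseteq D_{j_0}$ be a small ball. By (3.1) and Lemma 2.1(i),
$$J(u_k+2^{j_0}\chi_E)-J(u_k)=-\mu_{j_0}|E|+\tfrac12\,4^{j_0}\|S\chi_E\|^2$$
is a negative number independent of $k$. Hence $J(u_k)-\inf J$ is bounded away from zero, and by (3.2) so is $\rho_k$. ∎

For $d\ge9$ one can take $\gamma=2$. In these dimensions, even quadratic growth of $g$ does not replace the compactness assumption.
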